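\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\deq}{\triangleq}
\newcommand{\qa}{\hat{q}_{\mathtt{a}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Perfect Mixed Codes with Prime-Power Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed code, whose coordinates may have different alphabet sizes, is
perfect if it attains the sphere-packing bound. We prove that if the
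alphabet sizes of a nontrivial perfect code are prime powers, then
they are powers of a single prime. This holds for every length and
radius, and for nonlinear codes. Conversely, for bounded alphabets of
characteristic~$p$ and all sufficiently large lengths, we
characterize the existence of $\F_p$-linear perfect
single-error-correcting codes. When two or more prime-power sizes
occur in fixed proportions, we obtain the complete list of parameters
of sufficiently long perfect codes, linear or not. The construction
also expresses the maximum size of a partial spread, over a prime
field and in sufficiently large dimension, in terms of the
cardinalities of divisible sets.
\end{abstract}

\section{Introduction} \label{sec:intro}

A \emph{mixed} (or \emph{polyalphabetic}) code may use a different
alphabet in each coordinate. This is natural for parallel channels of
unequal quality~\cite{Sid05}, and for memories whose cells wear out
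unevenly. Yehezkeally, Al~Kim, Puchinger and Wachter-Zeh~\cite{YAPW22}
derived asymptotic bounds on such codes when finitely many alphabet
sizes occur in fixed proportions. We ask when the sphere-packing bound
holds with equality, that is, which mixed spaces contain a perfect
code.

Over a single prime-power alphabet, every nontrivial perfect code has
the parameters of a Hamming, Golay or binary repetition
code~\cite{Tie73}. (Other alphabets remain open; see~\cite{Ben26}.) The
mixed problem is more than fifty years old. Herzog and
Sch\"onheim~\cite{HerSch71} obtained perfect single-error-correcting
codes from partitions of a vector space into subspaces, and further
constructions appear in~\cite{Lin75,Rom23}. Etzion and
Greenberg~\cite{EtzGre93} found perfect mixed codes of radius two, in
which one alphabet grows with the length. In all of these examples the
sizes are powers of one prime. The necessary conditions for
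unrestricted codes include Lloyd-type theorems~\cite{Hed75,SWS26} and
counting arguments~\cite{vWe91}, but we know of no earlier proof that
different characteristics cannot be combined.

Even in one characteristic, vector space partitions have been
classified only for special families of dimensions
(e.g.,~\cite{Lin75,ElZ08}; see the survey~\cite{Hed12}). The problem
contains that of the maximum size of a partial
spread~\cite{Beu75,ElZ10,NasSis17}. Honold, Kiermaier and
Kurz~\cite{HKK18} traced the known upper bounds for the latter to a
divisibility property of the set of uncovered points. We show that
over a prime field, and in large dimension, there is no further
obstruction.

Section~\ref{sec:contr} lists our results, and
Section~\ref{sec:prelim} fixes notation. We restrict the prime
divisors of the alphabet sizes in Section~\ref{sec:primes}, construct
codes of radius one in Section~\ref{sec:exist}, and treat fixed
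proportions in Section~\ref{sec:prop}. Section~\ref{sec:conc} contains
examples and the cases left open. The geometric theorem behind the
construction is proved in the appendix.

\section{Main contribution} \label{sec:contr}

Perfect codes are always assumed to be nontrivial, i.e., to have
positive radius and at least two codewords.

\begin{enumerate}[label=(\roman*)]
\item
For a perfect code of radius~$e$, a prime~$p$ that divides one
alphabet size divides all but at most $e-1$ of them, and divides all
of them if $p>e$ (Theorem~\ref{thm:primes}). In particular,
prime-power alphabets must have a common characteristic
(Corollary~\ref{cor:char}). No assumption is made on the length, on
the magnitude of the alphabets, or on the structure of the code.

\item
For bounded alphabets of characteristic~$p$ and sufficiently large
length, an $\F_p$-linear perfect code of radius one exists if and only
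if the sphere-packing condition and the divisibility condition
of~\cite{HKK18} hold (Theorem~\ref{thm:linear}). The latter is
automatic if the smallest size occurs at least $q^2\log_2q$ times,
where $q$ is the largest size (Corollary~\ref{cor:frequent}). A
threshold of order $q^2$ cannot be avoided in general, even by
nonlinear codes (Lemma~\ref{lem:threshold}).

\item
Let two or more prime-power sizes occur in fixed proportions, as in
the regime of~\cite{YAPW22}. For all sufficiently large lengths, a
perfect code of radius~$e$ exists if and only if $e=1$ and the
alphabet sizes and the size of the ball are all powers of one prime
(Theorem~\ref{thm:class}).

\item
Over a prime field, the upper bound on partial $k$-spreads that comes
from divisible sets is attained in all sufficiently large dimensions
(Corollary~\ref{cor:spread}).
\end{enumerate}

The proof of~(i) raises the tiling equation to the $p$-th power, a
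device familiar from the theory of factorizations
(e.g.,~\cite{Tij95}). The proof of~(ii) and~(iv) follows the absorption
method of design theory~\cite{BKLO16}, which was applied to subspace
designs in~\cite{KSS22}. Our absorbers are explicit tensor products.

\section{Preliminaries} \label{sec:prelim}

Let $2\leq q_1\leq\dots\leq q_n$, let $\qa$ be their arithmetic mean,
and equip $\cQ\deq\prod_{i=1}^n(\Z/q_i\Z)$ with the Hamming metric.
With $[n]\deq\{1,\dots,n\}$, a ball of radius~$e$ has size
\[
V_e\deq\sum_{I\subseteq[n],\,|I|\leq e}\ \prod_{i\in I}(q_i-1),
\]
so that $V_1=1+n(\qa-1)$. For $e\geq1$, a code $C\subseteq\cQ$ with
$|C|\geq2$ is \emph{$e$-perfect} if the balls of radius~$e$ around its
codewords partition~$\cQ$. Then $n\geq2e+1$, and $V_e$ divides
$|\cQ|$; the latter is the \emph{sphere-packing condition}. We write
$\1_S$ for the indicator function of a set~$S$, and $\1$ for the
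constant function.

Let $p$ be a prime. If every $q_i=p^{k_i}$, we relabel the $i$-th
alphabet as $\F_p^{k_i}$, and call a code \emph{linear} if it is an
$\F_p$-subspace. Our geometric arguments take place in a fixed
infinite-dimensional vector space~$\Omega$ over~$\F_p$. A
\emph{$d$-space} is a $d$-dimensional subspace, and a \emph{point} is
a $1$-space. In set operations a $d$-space is identified with its set
of
\[
\theta_d\deq(p^d-1)/(p-1)
\]
points. All subspaces and point sets that we consider are finite. Note
that $\theta_{d+k}\equiv\theta_d\pmod{\theta_k}$.

The kernel of a surjective linear map from $\prod_i\F_p^{k_i}$ to an
$r$-space is $1$-perfect exactly when the map is bijective on the ball
of radius one around zero. Hence, for $n\geq2$, a linear $1$-perfect
code exists if and only if some $r$-space is a disjoint union of
subspaces of dimensions $k_1,\dots,k_n$ (cf.~\cite{HerSch71}).

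\begin{definition}
A point set is \emph{$k$-splittable} if it is a disjoint union of
$k$-spaces. A finitely supported integer function~$h$ on the points is
\emph{$\Delta$-divisible} if
\[
\sum_{P\colon\xi(P)\neq0}h(P)\equiv0\pmod\Delta
\]
for every linear functional $\xi\colon\Omega\to\F_p$. A point set~$T$
is $\Delta$-divisible if $\1_T$ is.
\end{definition}

A $d$-space is $p^{d-1}$-divisible, and $\Delta$-divisibility is
preserved by integer combinations. We shall repeatedly use a classical
construction~\cite{Beu75}.

\begin{lemma} \label{lem:layer}
Let $W\subset U$ be subspaces of dimensions $b$ and $a+b$, where
$1\leq a\leq b$. Then $U\setminus W$ is a disjoint union of $p^b$
subspaces of dimension~$a$.
\end{lemma}
\begin{IEEEproof}
Write $U=A\oplus W$, give $W$ the structure of a field, and choose a
linear injection $\iota\colon A\to W$. Take the subspaces
$\{x+w\,\iota(x):x\in A\}$, for $w\in W$.
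\end{IEEEproof}

By iteration, $U\setminus W$ is $k$-splittable whenever
$W\subseteq U$, $\dim W\geq k$ and $\dim U\equiv\dim W\pmod k$. In
particular, $U$ is $k$-splittable if $k\mid\dim U$.

\section{Prime divisors of the alphabet sizes} \label{sec:primes}

Here the sizes $q_i$ are arbitrary. For a function $f$ on~$\cQ$, let
$(J_if)(x)$ be the sum of $f$ over the $q_i$ words that agree with $x$
outside coordinate~$i$. These operators commute, and $J_i^2=q_iJ_i$.
Put $J_I\deq\prod_{i\in I}J_i$. Summation over balls of radius~$e$ is
the operator
\begin{equation} \label{eq:ball}
\cB\deq\sum_{|I|\leq e}\ \prod_{i\in I}(J_i-1)
=\sum_{|I|\leq e}c_{e-|I|}J_I,
\end{equation}
where $c_s\deq\binom{e-n}{s}$. The second equality follows from
$\sum_{j=0}^s(-1)^j\binom Mj=\binom{s-M}{s}$, with $M=n-|I|$ and
$s=e-|I|$.

Let $C$ be $e$-perfect and $f\deq\1_C$, so that $\cB f=\1$. For
$x\in\cQ$, let $E(x)\deq\supp(x-c)$, where $c$ is the unique codeword
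within distance~$e$ of~$x$. Every subset of $[n]$ of size at most~$e$
occurs as some $E(x)$. By the uniqueness of~$c$, for $|I|\leq e$ we
have
\begin{equation} \label{eq:local}
(J_If)(x)=\begin{cases}
1,&E(x)\subseteq I;\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem} \label{thm:primes}
Suppose that $\cQ$ contains an $e$-perfect code. Let $p$ be a prime
dividing $|\cQ|$, and let $N\deq\{i\in[n]:p\nmid q_i\}$. Then
$|N|\leq e-1$. If $p>e$, then $N$ is empty.
\end{theorem}
\begin{IEEEproof}
All congruences are modulo~$p$. Since $J_i^p=q_i^{p-1}J_i$, we have
$J_i^p\equiv J_i$ for $i\in N$, and $J_i^p\equiv0$ otherwise. Taking
$p$-th powers in~\eqref{eq:ball} therefore gives
\[
\cB^p\equiv\sum_{I\subseteq N,\,|I|\leq e}c_{e-|I|}J_I.
\]
On the other hand, $\cB^pf=\cB^{p-1}\1=V_e^{p-1}\1$. By
\eqref{eq:local}, every $E\subseteq[n]$ with $|E|\leq e$ satisfies
\begin{equation} \label{eq:frob}
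\sum_{E\subseteq I\subseteq N,\,|I|\leq e}c_{e-|I|}\equiv V_e^{p-1}.
\end{equation}
For $E=\{i\}$ with $i\notin N$ the sum is empty, so $p\mid V_e$
(cf.~\cite{Hed75}). If $N$ had a subset~$E$ of size~$e$, then
\eqref{eq:frob} would read $1\equiv0$. Thus $m\deq|N|\leq e-1$.

Now suppose that $p>e$ and $m\geq1$. Choose $0\leq\rho<p$ with
$\rho\equiv e-n$, so that $c_s\equiv\binom\rho s$ for $0\leq s\leq e$.
Taking $E=N$ in~\eqref{eq:frob} gives $c_{e-m}\equiv0$, and hence
$\rho<e-m$. Put $d\deq e-\rho-m$, so that $1\leq d<e$, and write
\[
\sum_ju_jz^j\deq(1+z)^\rho\prod_{i\in N}(1+q_iz).
\]
Modulo~$p$ this polynomial has degree exactly $e-d$.

Let $\sigma_k$ be the sum of $J_I$ over the $k$-subsets $I$ of
$[n]\setminus N$, and let $X\deq\sigma_1$. Since $J_i^2\equiv0$ for
$i\notin N$, we have $X^k\equiv k!\,\sigma_k$, and so $X^p\equiv0$.
Also $X\1\equiv0$. Using $J_NJ_i=q_iJ_N$ for $i\in N$, we obtain
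from~\eqref{eq:ball}
\[
J_N\cB\equiv\sum_{k=0}^eu_{e-k}\,\sigma_kJ_N\equiv G(X)X^dJ_N,
\]
where $G\in\F_p[z]$ and $G(0)\neq0$. As $X$ is nilpotent modulo~$p$,
the operator $G(X)$ is invertible modulo~$p$, and it multiplies $\1$
by $G(0)$. Applying the last congruence to~$f$ yields
\[
d!\,\sigma_dJ_Nf\equiv G(0)^{-1}\Bigl(\prod_{i\in N}q_i\Bigr)\1 .
\]
The right-hand side is a nonzero constant. However, $d+m\leq e$,
so~\eqref{eq:local} applies to each term on the left. Since $d<e$, all
of these terms vanish at any $x$ for which $E(x)$ is an $e$-subset of
$[n]\setminus N$. Such an~$x$ exists because $n-m>e$, a contradiction.
\end{IEEEproof}

\begin{corollary} \label{cor:char}
If $\cQ$ contains a $1$-perfect code, then all the $q_i$ have the same
prime divisors. If $\cQ$ contains a perfect code of any radius and all
the $q_i$ are prime powers, then they are powers of one prime.
\end{corollary}
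\begin{IEEEproof}
The first claim is the case $e=1$. For the second, suppose that two
distinct primes divide $|\cQ|$. Every $q_i$ is coprime to at least one
of them, so Theorem~\ref{thm:primes} gives $n\leq2(e-1)$. This
contradicts $n\geq2e+1$.
\end{IEEEproof}

\section{Single-error-correcting codes} \label{sec:exist}

Our construction rests on the following theorem, whose proof occupies
the appendix.

\begin{theorem} \label{thm:holes}
Let $p$ be prime, $k\geq1$, and let $T$ be a point set. For every
subspace $U\supseteq T$ whose dimension is sufficiently large in terms
of $T$ and~$k$, the set $U\setminus T$ is $k$-splittable if and only
if $T$ is $p^{k-1}$-divisible and $|T|\equiv|U|\pmod{\theta_k}$.
\end{theorem}

\subsection{Linear perfect codes}

When the $q_i$ are powers of~$p$, let $n_j$ denote the number of
coordinates with $q_i=p^j$.

\begin{theorem} \label{thm:linear}
For every $q$ there is an $n_0(q)$ with the following property. Let
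$n\geq n_0(q)$, and let $q_1,\dots,q_n\leq q$ be powers of a
prime~$p$. Then $\cQ$ contains a linear $1$-perfect code if and only
if both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item
$V_1=p^r$ for some integer~$r$;
\item
for each $k$ with $n_k>0$, some $p^{k-1}$-divisible set is a disjoint
union of subspaces of dimension less than~$k$, exactly $n_j$ of which
have dimension~$j$, for every $j<k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Condition~(a) says that $\sum_jn_j\theta_j=\theta_r$. A partition of
an $r$-space satisfies this equation. It also satisfies~(b), as noted
in~\cite{HKK18}: the union of the members of dimension less than~$k$
is the $r$-space with some subspaces of dimension at least~$k$
removed.

Suppose that sufficiency fails along a sequence of spaces with
$n\to\infty$. Put $D\deq\lfloor\log_2q\rfloor!$, so that every
dimension~$j$ which occurs divides~$D$, and $\theta_j\mid\theta_D$.
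After passing to a subsequence, we may assume that $p$ and
$r\bmod D$ are constant, and that for some~$k$:
\begin{itemize}
\item $n_j$ is constant for $j<k$, and $n_k\to\infty$;
\item for $k<j\leq\log_pq$, the remainder $n_j'$ of $n_j$ modulo
$\theta_D/\theta_j$ is constant.
\end{itemize}
Write $n_j=n_j'+a_j\theta_D/\theta_j$ for the latter values of~$j$.

Fix a set as in~(b) for this~$k$. Add to it $n_j'$ subspaces of
dimension~$j$ for each $j>k$, disjoint from it and from each other.
The resulting set~$T$ is $p^{k-1}$-divisible and is the same
throughout the sequence. By~(a),
\begin{equation} \label{eq:count}
\theta_r=|T|+n_k\theta_k+\theta_D\sum_{j>k}a_j,
\end{equation}
so $|T|\equiv\theta_r\pmod{\theta_k}$. Theorem~\ref{thm:holes}
provides a fixed $v$-space $U\supseteq T$, with $v\geq D$ and
$v\equiv r\pmod D$, such that $U\setminus T$ is $k$-splittable.

Eventually $n_k\theta_k\geq\theta_v$, and then $r\geq v$. Let
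$U'\supseteq U$ be an $r$-space. By Lemma~\ref{lem:layer},
$U'\setminus U$ is a disjoint union of $(\theta_r-\theta_v)/\theta_D$
subspaces of dimension~$D$. By~\eqref{eq:count}, this number is at
least $\sum_{j>k}a_j$. For each $j>k$, split $a_j$ of them into
$j$-spaces. Split the others, and $U\setminus T$, into $k$-spaces.
Together with the subspaces that make up~$T$, this partitions~$U'$,
with $n_j$ members of dimension~$j$ for every $j\neq k$. By
\eqref{eq:count} there are $n_k$ members of dimension~$k$. Hence a
linear $1$-perfect code exists, a contradiction.
\end{IEEEproof}

\begin{corollary} \label{cor:frequent}
Let $q_1\leq\dots\leq q_n=q$ be prime powers, with $n\geq n_0(q)$.
Suppose that the value $q_1$ occurs at least $q^2\log_2q$ times. Then
$\cQ$ contains a $1$-perfect code if and only if $q_1,\dots,q_n$ and
$V_1$ are powers of one prime. In that case it contains a linear one.
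\end{corollary}
\begin{IEEEproof}
Necessity follows from Corollary~\ref{cor:char} and the sphere-packing
condition. For sufficiency we verify~(b). Let $q_1=p^a$. For $k=a$ the
empty set will do, so let $k>a$ with $n_k>0$. For each $a\leq j<k$,
Lemma~\ref{lem:layer} supplies two $p^{k-1}$-divisible blocks:
\begin{itemize}
\item $S_j$ is a $(k+j)$-space with a $k$-space removed, split into
$p^k$ subspaces of dimension~$j$.
\item $S_j'$ is a $d$-space, where $k\leq d<k+a$ and
$d\equiv j\pmod a$, split into one $j$-space and some $a$-spaces.
\end{itemize}
The block $S_j'$ has at most $(p^d-1)/(p^a-1)<p^k$ members. The number
$\beta$ of members of $S_a'$ is coprime to~$p$.

For each $a<j<k$, obtain exactly $n_j$ subspaces of dimension~$j$ from
copies of $S_j$ and fewer than $p^k$ copies of~$S_j'$. In total this
uses at most $(k-a-1)p^{2k}$ subspaces of dimension~$a$. Since
$n_a\geq kp^{2k}$, at least $p^{2k}$ of them remain. Every integer of
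this size is a nonnegative integer combination of $p^k$ and~$\beta$,
so copies of $S_a$ and $S_a'$ supply the rest. Place all the blocks in
linearly independent subspaces of~$\Omega$.
\end{IEEEproof}

The threshold is the best possible function of~$q$, up to a
logarithmic factor.

\begin{lemma} \label{lem:threshold}
Let $q=2^k\geq8$. Let $\cQ$ have $m\deq q(q-5)/8$ binary coordinates
and $n'\geq1$ coordinates of size~$q$. Then $V_1$ is a power of two
for infinitely many~$n'$, but $\cQ$ never contains a $1$-perfect code.
\end{lemma}
\begin{IEEEproof}
We have $V_1=1+m+n'(q-1)$ and $1+m\equiv q/2\pmod{q-1}$, which gives
the first claim.

Suppose that $C$ is $1$-perfect, and let $f=\1_C$. Then $V_1\geq q$ is
a power of two, so $q\mid V_1$. A character of~$\cQ$ that is
nontrivial exactly on the coordinates in~$I$ is an eigenfunction
of~$\cB$, with eigenvalue $V_1-\sum_{i\in I}q_i$. As $\cB f=\1$, every
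character in the Fourier expansion of~$f$ has
$\sum_{i\in I}q_i\in\{0,V_1\}$. If $I$ contains $w$ binary
coordinates, it follows that $q\mid2w$. The eigenvalue of
$Y\deq\sum_{i\leq m}(J_i-1)$ on this character is
$m-2w\equiv3q/8\pmod q$. Therefore
$\|Yf\|_2^2\geq(3q/8)^2\|f\|_2^2$. But $Yf$ is the indicator function
of a set of size $m|C|$. Hence $m\geq9q^2/64$, which is false.
\end{IEEEproof}

\subsection{Partial spreads}

A \emph{partial $k$-spread} is a family of disjoint $k$-spaces.
Applying Theorem~\ref{thm:holes} to the set of points that it leaves
uncovered gives the following.

\begin{corollary} \label{cor:spread}
Let $p$ be prime and $0\leq r<k$. Let $\tau$ be the least cardinality
of a $p^{k-1}$-divisible set that is congruent to $\theta_r$
modulo~$\theta_k$. For all sufficiently large $v\equiv r\pmod k$, the
maximum size of a partial $k$-spread in $\F_p^v$ is
$(\theta_v-\tau)/\theta_k$.
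\end{corollary}

For example, the cardinalities of nonempty $8$-divisible sets
over~$\F_2$ are $15$, $16$, $30$--$32$, $45$--$51$, and all integers
from $60$ on~\cite{HKKW20}. For $k=4$ and $r=3$ we get $\tau=67$. The
maximum size is therefore $(2^v-68)/15$ for all large
$v\equiv3\pmod4$. This is three more than the construction
of~\cite{Beu75} provides.

\section{Fixed proportions} \label{sec:prop}

Fix a space $\cQ_0$ in which at least two different alphabet sizes
occur. Its powers $\cQ_0^m$ have the same proportions of each size.
The next lemma combines a standard count of minimum-weight codewords
(cf.~\cite{vWe91,EtzGre93}) with a Diophantine argument that was used
for binary codes in~\cite{ShaSlo59}. It relies on Siegel's
theorem~\cite{Sie21}: if $g\in\Z[x]$ has at least two distinct complex
roots, then the largest prime factor of $g(m)$ tends to infinity
with~$m$.

\begin{lemma} \label{lem:finite}
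For all sufficiently large~$m$, the space $\cQ_0^m$ contains no
$e$-perfect code with $e\geq2$.
\end{lemma}
\begin{IEEEproof}
Let $C\ni0$ be $e$-perfect, and fix a word~$y$ of weight~$e$ with
support~$I$. There are $\sum_{i\notin I}(q_i-1)$ words of weight $e+1$
that agree with $y$ on~$I$. Each lies within distance~$e$ of a unique
codeword. That codeword has weight $2e+1$ and agrees with the word on
its support, so it covers exactly $e+1$ of these words. Thus $e+1$
divides $\sum_{i\notin I}(q_i-1)$. Exchanging one element of~$I$ shows
that $e+1$ divides $q_n-q_1>0$. Only finitely many radii can therefore
occur, and we may fix $e\geq2$.

Let $F(z)\deq\prod(1+(q_i-1)z)$, the product being over the
coordinates of~$\cQ_0$, and let $a\deq F'(0)$. For $\cQ_0^m$, the
number $V_e$ is the coefficient of $z^e$ in
\[
\frac{F(z)^m}{1-z}=\sum_{j\geq0}\binom mj\frac{(F(z)-1)^j}{1-z}.
\]
It is a polynomial in~$m$ of degree~$e$, with constant term~$1$ and
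leading coefficient $a^e/e!$, and $e!\,V_e\in\Z[m]$. If it had only
one complex root, it would equal $(1+cm)^e$ with $c$ rational. Then
$e!=(a/c)^e$, which is impossible, because the exponent of~$2$ in $e!$
lies strictly between $0$ and~$e$. By Siegel's theorem, for large~$m$
the number $V_e$ has a prime factor that does not divide $|\cQ_0|$.
This violates the sphere-packing condition.
\end{IEEEproof}

\begin{theorem} \label{thm:class}
Let the alphabet sizes of $\cQ_0$ be prime powers, not all equal. For
all sufficiently large~$m$ and all $e\geq1$, the space $\cQ=\cQ_0^m$
contains an $e$-perfect code if and only if $e=1$ and
\[
q_1,\ \dots,\ q_n,\quad 1+n(\qa-1)
\]
are powers of one prime. In that case it contains a linear one.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:finite} excludes $e\geq2$. The smallest size occurs at
least $m$ times, so Corollary~\ref{cor:frequent} settles $e=1$.
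\end{IEEEproof}

\section{Conclusion} \label{sec:conc}

Consider the three mixed profiles plotted in~\cite{YAPW22}. Sizes
$2,3,5,7$ in equal shares admit no perfect code of any length or
radius, by Corollary~\ref{cor:char}. Neither do sizes $24,32$ in the
ratio $1:3$, by Theorem~\ref{thm:primes} with $p=3$. For sizes
$8,16,32$ in the ratio $1:1:2$, the number $V_1=1+21n$ is odd, so
there are no long perfect codes. In contrast, $m$ coordinates of each
of the sizes $4,8,16$ give $V_1=1+25m$. Perfect codes then exist for
$m=(2^{20s}-1)/25$ and all large~$s$.

We have not estimated $n_0(q)$, and three cases are not decided here.
The first is whether a long nonlinear $1$-perfect code can exist when
condition~(b) of Theorem~\ref{thm:linear} fails. The second is radius
at least two, in one characteristic, when the proportions are not
fixed. The third is that of sizes which are not prime powers but
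satisfy Theorem~\ref{thm:primes}; it contains the classical problem
for a single alphabet of size six.

\appendix

Fix a prime $p$ and an integer $k\geq1$. We abbreviate
``$k$-splittable'' to ``splittable''. For vector spaces $A$ and~$B$,
the \emph{grid} of $A\otimes B$ is the set of points $P\otimes P'$,
where $P$ is a point of~$A$ and $P'$ is a point of~$B$. These points
are distinct. The grid is thus partitioned by its \emph{rows}
$P\otimes B$, and also by its \emph{columns} $A\otimes P'$. Passing
from one partition to the other is the classical switching of a
regulus.

\subsection{Divisible functions} \label{app:lattice}

We first solve the problem with signs. The next lemma is closely
related to the description of projective geometry codes over prime
fields~\cite{DGM70}, and to the Smith form of the point--subspace
incidence matrix~\cite{Sin00}. We give a direct proof. Let $M_k$ be
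the integer span of the indicator functions of all subspaces of
dimension at least~$k$.

\begin{lemma} \label{lem:span}
Every $p^{k-1}$-divisible function $h$ lies in~$M_k$.
\end{lemma}
\begin{IEEEproof}
We begin by showing that $h$ is congruent modulo~$p$ to an element
of~$M_k$. Assume $h\neq0$, and let $U$ be a subspace containing its
support, with basis $b_1,\dots,b_s$. In the group ring $\Z[U]$ put
\[
H\deq\sum_Ph(P)\Bigl(\sum_{u\in P}[u]-p\,[0]\Bigr),
\]
where $u$ runs over the $p$ vectors of~$P$. With $y_i\deq[b_i]-[0]$,
write $H=\sum_\alpha h_\alpha y^\alpha$, where
$\alpha\in\{0,\dots,p-1\}^s$ and $h_\alpha\in\Z$. Let
$|\alpha|\deq\sum_i\alpha_i$.

Let $\zeta$ be a primitive $p$-th root of unity, let $\pi\deq\zeta-1$,
and let $\nu$ be the $\pi$-adic valuation on $\Z[\zeta]$. Then
$\nu(p)=p-1$, and the residue field is~$\F_p$. For a linear
functional~$\xi$ on~$U$, the character
$\chi_\xi\colon[u]\mapsto\zeta^{\xi(u)}$ satisfies
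\[
\chi_\xi(H)=-p\sum_{\xi(P)\neq0}h(P)\equiv0\pmod{p^k},
\]
and $\chi_\xi(y_i)\equiv\xi(b_i)\pi\pmod{\pi^2}$. Put
$\mu\deq\min_\alpha(\nu(h_\alpha)+|\alpha|)$. Modulo~$\pi$, the number
$\chi_\xi(H)/\pi^\mu$ is a nonzero polynomial in
$\xi(b_1),\dots,\xi(b_s)$, of degree less than~$p$ in each variable.
It is therefore nonzero for some~$\xi$, and so $\mu\geq k(p-1)$.
Consequently, the image $\bar H$ of~$H$ in
\[
\F_p[U]=\F_p[y_1,\dots,y_s]/(y_1^p,\dots,y_s^p)
\]
has no term of degree less than $k(p-1)$.

The element $\bar H$ is fixed by the maps $[u]\mapsto[\lambda u]$,
$\lambda\in\F_p^*$. Such a map multiplies a lowest homogeneous part of
degree~$j$ by~$\lambda^j$. If $\bar H\neq0$, its lowest part thus has
degree $d(p-1)$ for some $k\leq d\leq s$. The sum of the vectors of a
$d$-space with basis $u_1,\dots,u_d$ is
$\prod_j([u_j]-[0])^{p-1}$ in $\F_p[U]$. Its lowest part is
$(\ell_1\cdots\ell_d)^{p-1}$, where $\ell_j$ is the linear form in~$y$
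whose coefficients are the coordinates of~$u_j$.

We claim that these products span all forms of degree $d(p-1)$. Their
span is stable under the substitutions $y_j\mapsto y_j+\lambda y_i$,
for $i\neq j$ and $\lambda\in\F_p$. The result of a substitution is a
polynomial in~$\lambda$ of degree less than~$p$. Extracting its linear
coefficient by interpolation, we see that the span is stable under
$y_i\,\partial/\partial y_j$. On a monomial $y^\alpha$ with
$\alpha_j\geq1$ and $\alpha_i\leq p-2$, this operator moves one unit
of exponent from $y_j$ to~$y_i$, up to a nonzero factor. Such moves
lead from $(y_1\cdots y_d)^{p-1}$ to every monomial of the same
degree, which proves the claim.

We can therefore cancel the lowest part of $\bar H$ by subtracting a
combination of $d$-spaces. The difference is still fixed by the
scalars, so we can repeat until nothing remains. Reading the
coefficients of the nonzero vectors gives $h=h_0+ph_1$, where
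$h_0\in M_k$ and $h_1$ is integer valued.

Now use induction on~$k$, the case $k=1$ being trivial. For $k\geq2$,
the function $h_1$ is $p^{k-2}$-divisible, so it lies in $M_{k-1}$.
Finally, $pM_{k-1}\subseteq M_k$. Indeed, if a $(k-1)$-space~$W$ lies
in a $(k+1)$-space~$W'$, then $p\1_W=\sum_A\1_A-\1_{W'}$, where $A$
runs over the $p+1$ subspaces of dimension~$k$ between them.
\end{IEEEproof}

\begin{lemma} \label{lem:signed}
If $h$ is $p^{k-1}$-divisible and $\theta_k$ divides $\sum_Ph(P)$,
then $h$ is an integer combination of indicator functions of
$k$-spaces.
\end{lemma}
\begin{IEEEproof}
Work in the quotient of $M_k$ by the span of the $k$-spaces. Take two
subspaces whose dimensions are at least~$k$ and congruent modulo~$k$.
Both lie in a third subspace whose dimension is in the same residue
class, so by Lemma~\ref{lem:layer} they have the same image. Let $g_d$
be the image of a $d$-space, for $d\geq k$, and put $g\deq g_{k+1}$.
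Then $g_k=0$ and $g_{d+k}=g_d$.

Comparing the rows and columns of the grid of
$\F_p^{k+1}\otimes\F_p^k$ gives $\theta_kg=0$. Hence
$g_{2k}=0=\theta_{2k}g$. For $d\geq2k$, Lemma~\ref{lem:layer} gives
$g_{d+1}=g_{d+k+1}=g_d+p^dg$. By induction $g_d=\theta_dg$ for
$d\geq2k$, and by periodicity for all $d\geq k$. By
Lemma~\ref{lem:span}, $h$ lies in~$M_k$, and its image is therefore
$(\sum_Ph(P))g=0$.
\end{IEEEproof}

\subsection{Removing the signs} \label{app:absorb}

Suppose that the objects constructed so far span a subspace~$U$, and
that a subspace $Y_0$ of an abstract vector space~$Y$ is identified
with a subspace of~$U$. To \emph{attach $Y$ along~$Y_0$} is to extend
this identification to an embedding of $Y$ in~$\Omega$ with
$Y\cap U=Y_0$. The points of $Y\setminus Y_0$ are then \emph{new}:
they differ from all points used earlier.

\begin{lemma} \label{lem:absorb}
Let $T$ and $T'$ be disjoint point sets such that $\1_T-\1_{T'}$ is an
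integer combination of indicator functions of $k$-spaces. Then there
is a point set~$S$, disjoint from both, such that $S\cup T$ and
$S\cup T'$ are splittable.
\end{lemma}
\begin{IEEEproof}
Write $\1_T-\1_{T'}=\sum_i\varepsilon_i\1_{A_i}$, where
$\varepsilon_i=\pm1$ and the $k$-spaces $A_i$ may repeat. For each~$i$
in turn, attach $A_i\otimes\F_p^k$ along one column, identified
with~$A_i$. Let $\Sigma_i$ be its grid with that column removed. The
set $\Sigma_i$ consists of new points, and its columns show that it is
splittable. It is also the disjoint union of the \emph{punctured rows}
$R\setminus\{P\}$, where $P$ is a point of~$A_i$ and $R$ is the row
through~$P$. We say that $R$ is a row \emph{at~$P$}, and give both $R$
and $\Sigma_i$ the sign~$\varepsilon_i$.

At each point~$P$, the number of positive rows minus the number of
negative rows is $\1_T(P)-\1_{T'}(P)$. Match as many positive rows
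at~$P$ as possible with negative rows at~$P$. The unmatched rows are
one positive row at each point of~$T$, and one negative row at each
point of~$T'$.

Let $R,R'$ be a matched pair at $P=\langle v\rangle$. Their punctured
rows are disjoint, so $R\cap R'=P$. Hence the maps
$a\otimes v\mapsto a$ and $v\otimes b\mapsto b$ identify
$R\otimes v+v\otimes R'$ with $R+R'$. For each matched pair in turn,
attach $R\otimes R'$ along this subspace, and put
\[
Z\deq\{\langle a\otimes b\rangle:
a\in R,\ b\in R',\ a,b\notin\langle v\rangle\}.
\]
These points are new, since their images in $(R/P)\otimes(R'/P)$ are
nonzero. The set $Z\cup(R\setminus\{P\})$ is the disjoint union of the
$k$-spaces $P'\otimes R'$, over the points $P'\neq P$ of~$R$.
Likewise, $Z\cup(R'\setminus\{P\})$ is splittable.

Let $S$ be the union of all the sets $\Sigma_i$ and~$Z$. These are
pairwise disjoint, and disjoint from $T\cup T'$. To split $S\cup T$,
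split each negative $\Sigma_i$ into its columns, and cut each positive
$\Sigma_i$ into punctured rows. Join each matched one to its set~$Z$,
and complete each unmatched one by its point of~$T$. Every point of
$S\cup T$ is used exactly once. Interchanging the signs splits
$S\cup T'$.
\end{IEEEproof}

\subsection{Completion to a subspace} \label{app:complete}

The last ingredient is a relative form of the embedding of partial
spreads in spreads of a larger space (cf.~\cite{Beu78}).

\begin{lemma} \label{lem:complete}
Let $W$ be a subspace of dimension at least~$k$, and let $L$ be a
splittable set disjoint from~$W$. Then there is a subspace
$U\supseteq W\cup L$, with $\dim U\equiv\dim W\pmod k$, such that
$U\setminus(W\cup L)$ is splittable.
\end{lemma}
\begin{IEEEproof}
Choose a subspace $U_0=W\oplus Y$ containing~$L$. Let
$K\deq\F_{p^k}$ and $U\deq W\oplus(Y\otimes K)$, where $Y$ is
identified with $Y\otimes1$. Then $\dim U\equiv\dim W\pmod k$. Give
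$W$ the structure of a field, and choose an $\F_p$-linear injection
$\iota\colon K\to W$ with $\iota(1)=1$. For $\lambda\in K$ and
$u=(w,y)\in U$, define
\[
\lambda*u\deq(\iota(\lambda)w,\lambda y).
\]
This product is $\F_p$-bilinear, and $1*u=u$.

Choose a generator~$y$ of each one-dimensional $K$-subspace of
$Y\otimes K$, taking it in~$Y$ whenever possible. As $y$ runs over
these generators and $w$ runs over~$W$, the $k$-spaces $K*(w,y)$
partition $U\setminus W$. Indeed, the second component of a vector
outside~$W$ determines $y$ and $\lambda\neq0$, and the first component
then determines~$w$.

For nonzero $y\in Y$ we have $Ky\cap Y=\F_py$. It follows that for
every point $\langle u\rangle$ of $U_0\setminus W$, the space $K*u$ is
a member of the partition, and meets $U_0$ only in
$\langle u\rangle$. In particular, distinct points give distinct
members.

Fix a splitting of~$L$, and let $A$ be one of its $k$-spaces. By
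bilinearity, the union of the members $K*u$, over the points
$\langle u\rangle$ of~$A$, is also the disjoint union of the
$k$-spaces $\lambda*A$, over the points $\langle\lambda\rangle$
of~$K$. Replace the former by the latter, which include $1*A=A$.
Different spaces~$A$ use different members, so all of these
replacements can be made at once. The result is a partition of
$U\setminus W$ into $k$-spaces that contains the splitting of~$L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:holes}]
If $\dim U\geq k$ and $U\setminus T$ is splittable, then $\1_T$ is
$\1_U$ minus a sum of indicator functions of $k$-spaces. Both
conditions follow.

Conversely, let $T$ be $p^{k-1}$-divisible, and fix $0\leq r<k$ with
$|T|\equiv\theta_r\pmod{\theta_k}$. Choose a $(k+r)$-space~$W$
disjoint from~$T$. Lemma~\ref{lem:signed} applies to $\1_T-\1_W$. By
Lemma~\ref{lem:absorb} there is a set~$S$, disjoint from $T\cup W$,
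such that $S\cup T$ and $S\cup W$ are splittable.
Lemma~\ref{lem:complete}, with $L=S\cup T$, gives a subspace~$U_1$ of
dimension congruent to~$r$ modulo~$k$, such that
$U_1\setminus(W\cup S\cup T)$ is splittable. Adding the splitting of
$S\cup W$ shows that $U_1\setminus T$ is splittable.

Finally, let $U\supseteq T$ be any subspace with $\dim U\geq\dim U_1$
and $\dim U\equiv r\pmod k$. Embed $U_1$ in~$U$ by a linear map that
fixes the span of~$T$, and split $U\setminus U_1$ by
Lemma~\ref{lem:layer}. Since there are only finitely many
residues~$r$, the theorem follows.
\end{IEEEproof}

\end{document}
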